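# On the Shape of the Welfare–Capability Curve in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Jia and Rinard showed that equilibrium welfare can rise or fall as the players of a congestion game become more capable. We ask which sequences of rises and falls one game can exhibit. A *cost curve* is a sequence that, up to scale and arbitrarily small error, gives the cost of all equilibria at increasing capability levels. We characterize the cost curves of symmetric congestion games with nested strategy spaces, for every class of non-negative non-decreasing delays that contains one with $0<d(1)<d(2)$. For polynomials of bounded degree with non-negative coefficients, the only constraint is that no cost exceeds an earlier one by a factor above the price of stability. The same form holds, with factor $2d(2)/(d(1)+d(2))$, for two-player distance-bounded network games with default action and a shared delay with $d(1)>0$. In both cases the worst loss can be undone and repeated any number of times. For nonatomic network games with polynomial delays we obtain a different exact condition, which makes the losses square-summable. With affine delays, the cost can rise from $1$ to $r$ in each of $k$ rounds exactly when $r\le r_k$, where $r_1=4/3$, $r_2=169/133$ and $r_k-1\sim 1/(2\sqrt k)$.

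**Keywords:** Congestion game · Player capability · Social welfare · Braess's paradox

## 1 Introduction

Giving every player more strategies can make the outcome of a game worse. Yang, Jia and Rinard [16] study this effect along a hierarchy in which a player's capability is the size of the program that describes their strategy. Their main model is the distance-bounded network congestion game with default action (DncDa), together with its shared-delay version (DncDaS). They determine the delay functions for which welfare in DncDaS is always monotone in capability. They also compute welfare at every capability level in one family of two-player games.

A hierarchy has many levels, so it raises a question that the comparison of two games does not. *Which functions of capability can equilibrium welfare be?* In particular, after more capability has caused a loss and still more has repaired it, can the same loss happen again?

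We work with social cost, the negative of welfare. We require *all* equilibria at a level to have approximately the prescribed cost, so a curve cannot be produced by selecting among equilibria. Table 1 summarizes the answers. For $\rho\ge1$ write

$$\mathcal K(\rho)=\{c\in\mathbb R_{\ge0}^k : c_j\le\rho\,c_i\text{ for all }i<j\}.$$

Throughout, polynomial delays have non-negative coefficients.

| Games | Delays | Cost curves |
|---|---|---|
| Symmetric, nested strategy spaces | any class containing some $d$ with $0<d(1)<d(2)$ | limits of values of valid schemes (Theorem 1) |
| Symmetric, nested strategy spaces | degree at most $p$, or only $x^p$ | $\mathcal K(\rho_p)$, with $\rho_p$ the price of stability (Theorem 2) |
| DncDaS, two players | shared $d$ with $d(1)>0$ | $\mathcal K\big(\frac{2d(2)}{d(1)+d(2)}\big)$ (Theorem 4) |
| DncDa, nonatomic | degree at most $p$ | condition (5) (Theorem 5) |

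**Table 1.** Necessary and sufficient conditions for being a cost curve.

The first two rows allow any finite number of players and do not require a network. In the last two rows, the capability levels need not be consecutive. We do not determine the curves of DncDaS with three or more players.

**Summary of contributions:**

- We characterize the cost curves of symmetric games by inequalities on expectations of binomial variables. One game controls all equilibria at all levels simultaneously.
- We solve these inequalities for polynomial delays. For the shared delay $1+\delta(x-1)$, we show that the curves form a cone $\mathcal K(\rho)$ when $\delta\ge1/4$. When $\delta<1/4$, a single loss can exceed every loss that can recur indefinitely.
- We characterize the curves of two-player DncDaS and of nonatomic DncDa with polynomial delays. In the latter we bound the sum of squared losses.
- For nonatomic affine DncDa, we find the largest loss that can occur $k$ times, for every $k$.

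**Additional related work.** Jia, Rinard and Yang [8] define a capability transfer function and compute it for one game. Our question is the inverse problem for its welfare component. Bounds on Braess's paradox [3, 12, 13] and work on its informational version [1] compare two strategy spaces. Verbree and Cherukuri [15] follow the paradox as demand varies. The price of stability is known for affine [4, 6] and polynomial [5] delays, and Kleer and Schäfer [9] treat a parameterized affine family. These results constrain pairs of points on a curve, and our two-level examples adapt their lower bounds. To our knowledge, the set of entire curves has not been studied.

Our main construction borrows spatial coupling from coding theory [10], including the shift argument of Yedla et al. [17]. See [14] for vector systems. Our system is vector-valued and not monotone, so we replace the shift by a dilation, in the spirit of Derrick [7], and use a harmonic coupling kernel.

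## 2 Cost curves of capability hierarchies

A *delay function* is a non-negative non-decreasing function on the positive integers. A *hierarchy* has $n$ players, finitely many resources $e$ with delay functions $d_e$, and nonempty strategy spaces $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ common to all players. A strategy is a set of resources, and a player pays $d_e(x_e)$ for each resource used, where $x_e$ is its load. At *level* $b$ all players choose from $\mathcal L_b$.

The cost of a profile is $C=\sum_e x_ed_e(x_e)$. Put $\varphi_d(x)=d(1)+\dots+d(x)$, which is convex on $\mathbb N=\{0,1,\dots\}$. The potential $\Phi=\sum_e\varphi_{d_e}(x_e)$ satisfies $\Phi\le C$, and each of its minimizers is a pure Nash equilibrium (PNE) [11].

**Definition 1.** A vector $c\in\mathbb R^k_{\ge0}$ is a *cost curve* of a class of hierarchies if the following holds for every $\varepsilon>0$. There are a game in the class, levels $b_1<\dots<b_k$ and a scale $\kappa>0$ such that $|\kappa C(\mathbf s)-c_j|\le\varepsilon$ for every $j$ and every PNE $\mathbf s$ at level $b_j$.

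The set of cost curves is closed and invariant under scaling. We need three elementary facts.

**Lemma 1.** *If the delay values of a finite game are changed by sufficiently small amounts, every PNE of the new game is a PNE of the old one.*

*Proof.* Each of the finitely many other profiles has a strictly improving deviation, which survives a small change. ∎

**Lemma 2.** *Let $\varphi$ be convex on $\mathbb N$. Let $Y,Z$ be independent, bounded, $\mathbb N$-valued variables with $\mathbb EY\le1$. Replacing $Y$ by an independent Bernoulli variable of the same mean does not increase $\mathbb E\varphi(Z+Y)$.*

*Proof.* We have $\varphi(z+y)\ge\varphi(z)+y(\varphi(z+1)-\varphi(z))$, with equality for $y\in\{0,1\}$. ∎

**Lemma 3.** *Every $c\in\mathcal K(\rho)$ is a non-negative combination of vectors $(v_1,\dots,v_m,0,\dots,0)$ with $1\le m\le k$ and all $v_i\in\{1,\rho\}$.*

*Proof.* Let $\mu_j=\min_{i\le j}c_i$ and $\mu_{k+1}=0$. Write $c_j=r_j\mu_j$ with $r_j\in[1,\rho]$. Then $c=\sum_m(\mu_m-\mu_{m+1})(r_1,\dots,r_m,0,\dots,0)$. Each $(r_1,\dots,r_m)$ is a convex combination of points of $\{1,\rho\}^m$. ∎

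Fix a class $\mathcal D$ of delay functions. Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^k$, and let $\Delta_j$ be the convex hull of $\mathbf 1_1,\dots,\mathbf 1_j$.

**Definition 2.** A *scheme* of height $k$ is a finite list of terms $(w,d,x)$ with $w>0$, $d\in\mathcal D$ and $x\in\mathbb N^k$. For $\lambda\in[0,1]^k$, let $X_x(\lambda)$ be the sum of independent variables $\mathrm{Bin}(x_i,\lambda_i)$, $1\le i\le k$. Summing over the terms, put

$$F(\lambda)=\sum w\,\mathbb E\,\varphi_d(X_x(\lambda)).$$

The scheme is *valid* if $F(\lambda)\ge F(\mathbf 1_j)$ for all $j$ and all $\lambda\in\Delta_j$. Its *value* is the vector with entries $c_j=\sum w\,x_jd(x_j)$.

A term describes a resource whose load at level $j$ is $x_j$. Validity is a family of linear inequalities in the weights $w$.

**Theorem 1.** *Suppose $\mathcal D$ contains a function $d_0$ with $0<d_0(1)<d_0(2)$. The cost curves of hierarchies with delays in $\mathcal D$ are exactly the limits of values of valid schemes.*

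*Proof of necessity.* Take a game, levels and scale as in Definition 1. Let $\mathbf s^j$ minimize $\Phi$ at level $b_j$, with loads $x_e^j$. The terms $(\kappa,d_e,(x_e^1,\dots,x_e^k))$ form a scheme whose value is within $\varepsilon$ of $c$.

Given $\lambda\in\Delta_j$, let each player independently play their strategy from $\mathbf s^i$ with probability $\lambda_i$. The resulting profile is feasible at level $b_j$. Player $P$ uses $e$ with probability $\sum_{i:e\in s^i_P}\lambda_i$. This is the mean of a sum of independent Bernoulli$(\lambda_i)$ variables over the same indices. Applying Lemma 2 to one player at a time gives

$$F(\lambda)\ge\kappa\,\mathbb E\Phi\ge\kappa\,\Phi(\mathbf s^j)=F(\mathbf 1_j).\qquad∎$$

*Proof idea for sufficiency.* One can build a game whose potential is close to $F$, with $\lambda_i$ the fraction of players using strategies introduced at level $i$. Local minima of $F$ may then give unwanted equilibria. We therefore place many copies on a line, couple them, and force a small fraction at one end to use the newest strategies. If many copies stayed away from the global minimum of $F$, shrinking the configuration toward the other end would lower the potential. The harmonic kernel makes the coupling almost indifferent to this shrinking, so some single player could improve. Appendix A gives the full proof.

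## 3 Impact of player capability on social welfare with polynomial delays

Call a valid scheme of height two *tied* if $F(\mathbf 1_1)=F(\mathbf 1_2)$. A loss described by a tied scheme can be repeated freely.

**Lemma 4.** *Let $\mathcal D$ be as in Theorem 1. If tied schemes have $c_2/c_1$ arbitrarily close to $\rho>1$, then every vector of $\mathcal K(\rho)$ is a cost curve.*

*Proof.* Take a tied scheme and a word $\pi\in\{1,2\}^m$ with $m\le k$. Replace each load vector $(x_1,x_2)$ by $(x_{\pi_1},\dots,x_{\pi_m},0,\dots,0)$, and call the new function $F^\pi$. For $\lambda\in\Delta_m$, let $\theta=\sum_{i:\pi_i=2}\lambda_i$.

The random load of a term is a sum of $x_1$ variables of mean $1-\theta$ and $x_2$ variables of mean $\theta$, all independent. For every $j\le m$, Lemma 2 gives

$$F^\pi(\lambda)\ge F(1-\theta,\theta)\ge F(\mathbf 1_2)=F^\pi(\mathbf 1_j).$$

For $j>m$ we have $F^\pi(\mathbf 1_j)=0$. So the new scheme is valid, with value $(c_{\pi_1},\dots,c_{\pi_m},0,\dots,0)$. Non-negative combinations of valid schemes are valid. Lemma 3 and Theorem 1 finish the proof. ∎

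Christodoulou and Gairing [5] prove that every unweighted congestion game with polynomial delays of degree at most $p$ has a PNE whose cost is at most $\rho_p$ times the minimum cost, and that this is tight. Here

$$\rho_p=\max_{r>1}\frac{(p2^p+2^p-1)r^{p+1}-(p+1)r^p+1}{(2^p+p-1)r^{p+1}-(p+1)r^p+p2^p-p+1}.\tag{1}$$

For example, $\rho_1=1+1/\sqrt3$ and $\rho_2\approx2.361$.

**Theorem 2.** *Let $p\ge1$, and let $\mathcal D$ be a class of polynomial delays of degree at most $p$ that contains $x^p$. Its set of cost curves is $\mathcal K(\rho_p)$.*

*Proof.* For $i<j$, a PNE at level $b_i$ is feasible at level $b_j$. The cited bound therefore gives $c_j\le\rho_pc_i$.

For the converse, fix $r>1$ and a large integer $m$. Use the delay $x^p$ in three terms, with weights $m^{-p-1},\alpha,\gamma$ and load vectors $(m,\lfloor rm\rfloor),(1,0),(1,1)$. Let $h_m(\theta)$ be the contribution of the first term at $\lambda=(1-\theta,\theta)$. Then

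$$F=h_m(\theta)+\alpha(1-\theta)+\gamma\big(1+(2^p-1)\theta(1-\theta)\big).$$

Define the polynomial

$$Q_m(\theta)=\frac{(1-\theta)h_m(0)+\theta h_m(1)-h_m(\theta)}{\theta(1-\theta)}.$$

The choices $\alpha=h_m(1)-h_m(0)$ and $\gamma=\max_{[0,1]}Q_m/(2^p-1)$ make the scheme tied.

Each $h_m$ is a polynomial of degree at most $p+1$. By the law of large numbers, $h_m$ converges pointwise on $[0,1]$, and hence coefficientwise, to $h(\theta)=(1+(r-1)\theta)^{p+1}/(p+1)$. The coefficients of $h$ are non-negative, and $(\theta-\theta^l)/(\theta(1-\theta))=1+\dots+\theta^{l-2}$ for $l\ge2$. So the limit of $Q_m$ is largest at $\theta=1$, where it equals $h'(1)-h(1)+h(0)$. Thus

$$\alpha\to\frac{r^{p+1}-1}{p+1},\qquad \gamma\to\frac{pr^{p+1}-(p+1)r^p+1}{(p+1)(2^p-1)},$$

and both limits are positive. With these limiting weights, $c_2/c_1$ tends to $(r^{p+1}+\gamma)/(1+\alpha+\gamma)$. This is the fraction in (1), so Lemma 4 applies. ∎

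The answer does not have this form for every delay function, even among affine ones. Write $y_+=\max(y,0)$.

**Theorem 3.** *Let $\mathcal D=\{d\}$ with $d(x)=1+\delta(x-1)$ and $\delta>0$. Put $\nu=\sqrt{\delta/(\delta+2)}$.*

1. *Every vector of $\mathcal K(1+\nu)$ is a cost curve. If $\delta\ge1/4$, there are no others.*
2. *If $\delta<1/4$, then $(3,4)$ is a cost curve outside $\mathcal K(1+\nu)$. However, every cost curve satisfies*
$$\sum_j\big(c_{j+1}-(1+\nu)c_j\big)_+\le\Lambda c_1,\qquad\text{where }\Lambda=\frac{(1+\nu)(1-3\nu)}{2\nu}.$$

The constant $1+\nu$ occurs as a price of stability in [9], and inequality (3) below is of the kind used in [4, 9].

*Proof.* Note that $\delta=2\nu^2/(1-\nu^2)$, and that $\delta\ge1/4$ means $\nu\ge1/3$. Fix a scheme and $i<j$. Write $F_i=F(\mathbf 1_i)$ and $D=\sum w\big((x_j-x_i)^2-x_j-x_i\big)$. Computing second moments gives

$$F\big((1-\theta)\mathbf 1_i+\theta\mathbf 1_j\big)=(1-\theta)F_i+\theta F_j-\tfrac\delta2\theta(1-\theta)D.\tag{2}$$

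**Constructions.** Put $\tau=(1-\nu)/(1+\nu)$. Take terms with weights $1/(\delta m^2),\alpha,\gamma$ and load vectors $(\lfloor\tau m\rfloor,m),(1,0),(1,1)$. Choose $\alpha$ so that $F_1=F_2$, and $\gamma$ so that $D=0$. By (2) the scheme is tied. As $m\to\infty$,

$$\alpha\to(1-\tau^2)/2,\qquad\gamma\to(1-\tau)^2/(2\delta)=\tau.$$

The value tends to $\big((1+\tau)^2/2,\ 1+\tau\big)$, whose ratio is $1+\nu$. Lemma 4 shows that all of $\mathcal K(1+\nu)$ occurs.

For $(3,4)$, take weights $1/(\delta m^2)$ and $2+\eta$ with load vectors $(m,2m)$ and $(1,0)$. The quadratic (2) converges to $(1+\theta)^2/2+(2+\eta)(1-\theta)$, whose derivative is negative on $[0,1]$. So the scheme is valid for large $m$, and its value tends to $(3+\eta,4)$. Let $\eta\to0$.

**Upper bounds.** We claim that for $x,y\in\mathbb N$,

$$xd(x)-(1+\nu)yd(y)\le(1+\nu)\big(\varphi_d(x)-\varphi_d(y)\big)+\tfrac\nu2\big((x-y)^2-x-y\big).\tag{3}$$

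With $z=x-y$, this rearranges to $x(x-1)\le y(y-1)/\tau+z(z+1)/(1-\tau)$. By Cauchy–Schwarz, the right side is at least $\big(\sqrt{y(y-1)}+\sqrt{z(z+1)}\big)^2$. The left side equals $y(y-1)+z(z+1)+2z(y-1)$. It remains to check that $z(y-1)\le\sqrt{y(y-1)z(z+1)}$. This is clear if $y\ge1$ and $z\ge0$, and otherwise $z(y-1)\le0$.

In a valid scheme, $F_i\ge F_j$ and the derivative of (2) at $\theta=1$ is at most zero. Hence $D\le2(F_i-F_j)/\delta$. Summing (3) over the terms with $x=x_j$ and $y=x_i$ gives

$$c_j-(1+\nu)c_i\le\Lambda(F_i-F_j).\tag{4}$$

If $\delta\ge1/4$, then $\Lambda\le0$, which proves part 1. Otherwise, sum (4) over consecutive levels and use $F_1\le c_1$. Both conclusions pass to limits, so Theorem 1 completes the proof. ∎

## 4 Impact of player capability on social welfare in DncDa

In DncDa [16], the resources are the edges of a directed graph with source $s$ and sink $t$. Every other vertex has exactly one outgoing edge of length zero, its *default* edge. The default edges form an acyclic graph, and all other edges have length one. The space $\mathcal L_b$ consists of the simple $s$–$t$ paths of length at most $b$. In DncDaS, all edges have the same delay function.

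We also consider the *nonatomic* version, with a unit mass of infinitesimal players. An equilibrium is a flow on $\mathcal L_b$ that uses only cheapest paths. Equivalently, it minimizes $\Psi=\sum_e\int_0^{x_e}d_e$ [2]. Definition 1 applies with these equilibria in place of PNEs.

Our constructions use *ranked networks*. These are acyclic multigraphs whose edges have ranks in $\{1,\dots,k\}$ and which contain an $s$–$t$ path of rank-one edges. At level $j$, players may use the edges of rank at most $j$.

**Lemma 5.**

1. *A cost curve of nonatomic ranked networks with polynomial delays of degree at most $p$ is a cost curve of nonatomic DncDa with such delays.*
2. *Let $d(1)>0$. A cost curve of $n$-player ranked networks whose delays are positive multiples of $d$ is a cost curve of $n$-player DncDaS with delay $d$.*

Appendix B gives the proof.

**Theorem 4.** *Let $d(1)>0$ and $\sigma=2d(2)/(d(1)+d(2))$. The set of cost curves of two-player DncDaS with delay $d$ is $\mathcal K(\sigma)$.*

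*Proof.* Loads are at most two, so $\Phi\le C\le\sigma\Phi$. If $\mathbf s^j$ minimizes $\Phi$ at level $b_j$ and $i<j$, then

$$C(\mathbf s^j)\le\sigma\Phi(\mathbf s^j)\le\sigma\Phi(\mathbf s^i)\le\sigma C(\mathbf s^i).$$

For the converse, normalize $d(1)=1$. An edge of *weight* $w$ has delay $wd$. Equilibrium costs add when ranked networks are joined in series. By Lemmas 3 and 5, it suffices to realize a positive multiple of $(v_1,\dots,v_m,0,\dots,0)$, where $v_j\in\{1,\sigma\}$.

Take two parallel routes. The main route ends with an edge of weight $1$ and the side route with an edge of weight $d(2)$, both of rank one. Level $j\le m$ *favors* the main route if $v_j=\sigma$, and the side route otherwise. Each route begins with parallel access edges, two of each rank $j\le m$. Their weight is $\eta(2k-2j+1)$ on the route favored at level $j$, and $\eta(2k-2j+2)$ on the other. If $m<k$, add an $s$–$t$ edge of rank $m+1$ and weight $\eta$. Let $\eta>0$ be small.

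At levels above $m$, the equilibrium cost is $O(\eta)$. Consider a level $j\le m$. If $d(2)=1$, every profile costs $2+O(\eta)$, as required. Otherwise, both players taking the side route is not a PNE, so some player takes the main route. The other player pays $d(2)$ on either final edge, and has an unused rank-$j$ access edge on either route. That player therefore takes the favored route. The total cost is $(1+d(2))v_j+O(\eta)$. ∎

**Remark.** If $0<d(1)<d(2)$, every finite pattern of strict rises and falls therefore occurs with two players. Moreover, each rise and fall holds for all equilibria of the two levels concerned.

**Theorem 5.** *Let $p\ge1$. A vector $c$ is a cost curve of nonatomic DncDa with polynomial delays of degree at most $p$ if and only if there are $q_1,\dots,q_k\ge0$ with*

$$q_j^{p+1}\le c_j\ \text{ for all }j,\qquad c_j-c_i\le q_i\,(q_j^p-q_i^p)\ \text{ for all }i<j.\tag{5}$$

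*Proof.* **Necessity.** The set of vectors $c$ satisfying (5) is closed and invariant under scaling. So it suffices to consider the exact costs $c_j$ of equilibrium flows $x^j$. For $i<j$, the flow $x^i$ is feasible at level $b_j$. Hence $c_j\le\sum_ex_e^id_e(x_e^j)$, and

$$c_j-c_i\le\sum_ex_e^i\big(d_e(x_e^j)-d_e(x_e^i)\big).$$

Split the delays into monomials. The constant terms cancel. For a monomial $ax^l$ on $e$ with $l\ge1$, put $\beta_l=l/(l+1)$ and $g_j=\beta_la(x_e^j)^{l+1}$. Its contribution to the sum is

$$\frac{g_i^{1-\beta}g_j^{\beta}-g_i}{\beta}\quad\text{at }\beta=\beta_l.$$

This expression is non-decreasing in $\beta\in(0,1)$, because $(y^\beta-1)/\beta$ is non-decreasing for each $y\ge0$. We may therefore replace $\beta_l$ by $\beta_p$.

Define $q_j$ by $\beta_pq_j^{p+1}=\sum g_j$, summing over all non-constant monomials. Then $q_j^{p+1}\le c_j$. Hölder's inequality gives $c_j-c_i\le q_iq_j^p-q_i^{p+1}$.

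**Sufficiency.** Put $\ell_j=c_j-q_j^{p+1}\ge0$. The second condition in (5) reads

$$\ell_i+q_iq_j^p\ge\ell_j+q_j^{p+1}=c_j\qquad(i<j).$$

Adding $\eta(k-i)$ to each $\ell_i$ makes these inequalities strict. We can then perturb the $q_i$ to positive rationals. Since cost curves form a closed set, it suffices to treat the perturbed values. Write $q_i=Q/h_i$ with positive integers $h_i$, and let $h=\max h_i$.

For large $m$, build the following ranked network.

- Disjoint edges $f_1,\dots,f_m$ have rank one and delay $(Q/m)(Qx)^p$.
- For each $i$ and $z\le m-h_i$, a *connector* of rank $i$ and constant delay $\ell_ih_i/m$ leads from the head of $f_z$ to the tail of $f_{z+h_i}$.
- Zero-delay edges of rank one lead from $s$ to the tails of $f_1,\dots,f_h$, and from the heads of $f_{m-h+1},\dots,f_m$ to $t$.

Consider a flow at level $j$. Let $\xi_z$ be $Q$ times the load of $f_z$. Let $\theta_i$ be $h_i/m$ times the total flow on connectors of rank $i$. Every path advances between $m-2h$ and $m$ positions, so $1-2h/m\le\sum\theta_i\le1$. Each path has one more $f$-edge than it has connectors, so $\frac1m\sum\xi_z=Q/m+\sum\theta_iq_i$. Also,

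$$\Psi=\frac1m\sum_z\frac{\xi_z^{p+1}}{p+1}+\sum_i\theta_i\ell_i,\qquad C=(p+1)\Psi-p\sum_i\theta_i\ell_i.$$

Let $\Psi^*=q_j^{p+1}/(p+1)+\ell_j$. Splitting the flow equally among the $h_j$ residue classes modulo $h_j$, using connectors of rank $j$, gives $\Psi\le\Psi^*$. For any flow, bounding $\xi^{p+1}/(p+1)$ by its tangent at $q_j$ gives

$$\Psi\ge\Psi^*+\sum_{i<j}\theta_i\big(\ell_i+q_iq_j^p-c_j\big)-O(1/m).$$

The coefficients in parentheses are positive. So every equilibrium has $\theta_i=O(1/m)$ for $i<j$, and $\Psi=\Psi^*+O(1/m)$. Thus $C=c_j+O(1/m)$, and Lemma 5 applies. ∎

**Corollary 1.** *Every cost curve in Theorem 5 satisfies*

$$\sum_{j:\ c_{j+1}>c_j}\frac{(c_{j+1}-c_j)^2}{c_{j+1}}\le2p\,c_1.$$

*Proof.* Put $\psi_j=c_j-\frac p{p+1}q_j^{p+1}$, which lies in $[0,c_j]$. Write $a=q_j$ and $a'=q_{j+1}$. By (5),

$$\psi_j-\psi_{j+1}\ge\int_{a^p}^{a'^p}(y^{1/p}-a)\,dy\ge0.$$

If $c_{j+1}>c_j$, then $a'>a>0$. The integrand then starts at zero and has slope at least $a'^{\,1-p}/p$. Therefore

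$$(c_{j+1}-c_j)^2\le a'^2(a'^p-a^p)^2\le2p\,a'^{\,p+1}(\psi_j-\psi_{j+1})\le2p\,c_{j+1}(\psi_j-\psi_{j+1}).$$

Divide by $c_{j+1}$ and sum. ∎

## 5 Case study: alternating curves

Let $A_k(r)=(1,r,1,r,\dots,1,r)$ have $2k$ entries, where $r>1$. It describes a loss that occurs $k$ times and is fully repaired between occurrences.

With the delay $d(x)=x$ and finitely many players, the largest possible $r$ does not depend on $k$. It is $4/3$ in two-player DncDaS and $1+1/\sqrt3$ in general hierarchies. In the nonatomic game it decreases with $k$.

**Theorem 6.** *Define $u_1=1$, $v_j=u_j+1/u_j$ and $u_{j+1}=v_j-1/v_j$. Then $A_k(r)$ is a cost curve of nonatomic DncDa with affine delays if and only if*

$$r\le r_k:=\frac{v_k^2}{v_k^2-1}.$$

*We have $r_1=4/3$, $r_2=169/133$, and $r_k-1\sim1/(2\sqrt k)$.*

*Proof.* Put $\varepsilon=r-1$, and write the numbers in (5) as $\sqrt\varepsilon\,(u_1',v_1',\dots,u_k',v_k')$. The constraints between consecutive levels say that

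$$u_j'>0,\qquad v_j'\ge u_j'+1/u_j',\qquad u_{j+1}'\ge v_j'-1/v_j'.$$

Thus $v_1'\ge2=v_1$. Both maps $y\mapsto y\pm1/y$ are increasing on $[1,\infty)$, so induction gives $v_j'\ge v_j$. The constraint $\varepsilon v_k'^2\le1+\varepsilon$ now yields $r\le r_k$.

Conversely, suppose $r\le r_k$, and take $u_j'=u_j$ and $v_j'=v_j$. Since

$$u_{j+1}-u_j=\frac1{u_j(u_j^2+1)},$$

both sequences increase. The constraints between non-consecutive levels therefore follow from those between consecutive ones. Also $\varepsilon v_j^2\le1+\varepsilon$ and $\varepsilon u_j^2\le\varepsilon(v_j^2-1)\le1$. So (5) holds.

Finally, $v_1=2$ and $v_2=13/6$ give the first two values. The displayed increment shows that $u_j\to\infty$ and $u_{j+1}^4-u_j^4\to4$. Hence $v_k^2\sim2\sqrt k$. ∎

**Interpretation.** The minimum potential never increases with capability, so it acts as a budget. In a nonatomic game with polynomial delays, convexity forces each loss of size $\varepsilon$ to spend an amount of order at least $\varepsilon^2$. With finitely many players, profiles of different cost can tie for the minimum potential. An arbitrarily small improvement in the strategy space can then move play from one to the other at almost no expense to the budget.

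## A Proof of sufficiency in Theorem 1

### A.1 Preliminaries

Since cost curves form a closed set, it suffices to realize the value of a valid scheme. Discard terms with $x=0$, and add the terms $(\eta(k+1-i),d_0,\mathbf 1_i)$ for $1\le i\le k$. This changes the value by an amount that vanishes with $\eta$, so it suffices to realize the new value $c$. The new scheme satisfies

$$F(\lambda)-F(\mathbf 1_b)\ge\eta\,d_0(1)(1-\lambda_b)\qquad(\lambda\in\Delta_b).\tag{6}$$

Define $G(\lambda)=\sum w\,\mathbb E[X_x(\lambda)\,d(X_x(\lambda))]$, so that $G(\mathbf 1_b)=c_b$. Both $F$ and $G$ are polynomials. Differentiating one Bernoulli trial at a time gives

$$\partial_iF(\lambda)=\sum_{x_i\ge1}w\,x_i\,\mathbb E\,d\big(1+X_{x-\mathbf 1_i}(\lambda)\big).\tag{7}$$

Write $|x|=\sum_ix_i$, and fix $T$ with $Td_0(1)>\sum w|x|d(|x|)$. Constants in $O(\cdot)$ depend only on the new scheme and on $T$.

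We allow delays that are positive multiples of functions in $\mathcal D$. This loses nothing. By Lemma 1, the multipliers can be rounded to positive rationals. After clearing denominators, a resource with an integer multiplier can be replaced by that many copies.

### A.2 The game

For a large integer $R$, set $A=R^3$, $B=R^4$, $L=R^5$ and $n=R^6$. Define a probability distribution on the integers by

$$\omega(t)=\frac1{Ht}\quad(A\le t<B),\qquad H=\sum_{t=A}^{B-1}\frac1t\ge\ln R,$$

with $\omega(t)=0$ elsewhere.

There are $n$ players, *sites* $u=1,\dots,L$, and *cells* $z=A+1,\dots,L+B-1$. Each cell has $n$ *options* of each rank $1,\dots,k$. At level $b$, a strategy picks one option of rank at most $b$ in every cell. Each resource is labelled by a tuple of options. A strategy uses the resource if it picks at least one of them. There are two kinds of resource.

- **Site resources.** For each site $u$ and term $(w,d,x)$, consider a random label with $x_i$ slots of rank $i$, for each $i$. Each slot independently draws $t$ from $\omega$, and then a uniform option of its rank in cell $u+t$. For each possible label, create a resource with delay $w\cdot\Pr[\text{label}]\cdot d$.
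- **Seed resources.** For each option $o$ of rank $i$ in a cell $z>L$, create a resource with label $(o)$ and delay $(k+1-i)Td_0/n$.

Because of the terms added in A.1, every option $o$ has a resource with label $(o)$ whose delay is a positive multiple of $d_0$.

### A.3 Analysis of the equilibria

Fix any PNE at level $b$.

**Step 1. No option is picked twice.** Suppose player $P$ shares an option $o$ with another player. Some option $o'$ of the same cell and rank is then unpicked. Let $P$ move from $o$ to $o'$. Loads do not change on the resources that $P$ keeps.

Swapping $o$ and $o'$ in all labels maps the resources that $P$ leaves bijectively to those that $P$ joins, and it preserves delay functions. No other player picks $o'$. So every other user of a joined resource also uses the corresponding resource that $P$ left. Each new delay is therefore at most the corresponding old delay.

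On the $d_0$-resource with label $(o)$, the load was at least two, while its image has load one. Since $d_0(1)<d_0(2)$, the move is a strict improvement, a contradiction.

Consequently, a site resource of a term $(w,d,x)$ has load at most $|x|$. This remains true after one player moves to an unpicked option.

**Step 2. In cells $z>L$, everyone picks rank $b$.** Otherwise, a player with a lower rank can move to an unpicked option $o'$ of rank $b$. This saves at least $Td_0(1)/n$ on seed resources. A given rank-$b$ slot at site $u$ holds $o'$ with probability $\omega(z-u)/n$, and $\sum_u\omega(z-u)\le1$. So the added delay on site resources is at most $\sum w|x|d(|x|)/n$, which is smaller than the saving.

**Step 3. The cost.** Let $\lambda_i(z)$ be the fraction of players who pick rank $i$ in cell $z$. By Step 1, this is also the fraction of rank-$i$ options in that cell that are picked. Set $\lambda(L+B)=\mathbf 1_b$, and define

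$$y_u=\sum_t\omega(t)\lambda(u+t)\in\Delta_b\qquad(1\le u\le L+1).$$

By Step 2, $y_{L+1}=\mathbf 1_b$.

In a random label at site $u$, the number of slots holding picked options has the distribution of $X_x(y_u)$. This number equals the load unless two slots hold options of the same player. That event has probability $O(1/n)$, since each player picks one option per cell. The seed resources cost $O(B)$ in total. Hence

$$C=\sum_{u=1}^LG(y_u)+O(L/n)+O(B).\tag{8}$$

**Step 4. The equilibrium condition.** Put $g(z)=\sum_{u=1}^L\omega(z-u)\nabla F(y_u)$. Suppose $P$ picks an option $o$ of rank $i$ in a cell $z\le L$. For any other rank $i'\le b$, player $P$ can move to an unpicked option $o'$ of that rank.

A given rank-$i$ slot at site $u$ holds $o$ with probability $\omega(z-u)/n$. Condition on this event. With probability $1-O(1/n)$, no other slot holds an old or new option of $P$, and no two slots hold options of the same player. In that case $P$ leaves the resource, and its load was one plus the number of other slots holding picked options. In the remaining cases the load is still at most $|x|$.

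Summing over slots, terms and sites, (7) shows that $P$ saves $g_i(z)/n+O(1/n^2)$. The same count for $o'$ shows that $P$ newly pays $g_{i'}(z)/n+O(1/n^2)$. So $g_{i'}(z)\ge g_i(z)-O(1/n)$ whenever $\lambda_i(z)>0$ and $i'\le b$. It follows that

$$\langle g(z),\mu-\lambda(z)\rangle\ge-O(1/n)\qquad(z\le L,\ \mu\in\Delta_b).\tag{9}$$

**Step 5. The dilation.** Summing over all cells, define

$$S=\sum_zz\,\langle g(z),\lambda(z+1)-\lambda(z)\rangle.$$

The terms with $z>L$ vanish by Step 2. Thus (9) gives $S\ge-O(L^2/n)$.

Now expand $g(z)$ and substitute $z=u+t$. We have $(u+t)\omega(t)=u\,\omega(t)+1/H$ for $A\le t<B$, and the part with factor $1/H$ telescopes in $t$. Therefore

$$S=\sum_{u=1}^Lu\,\langle\nabla F(y_u),y_{u+1}-y_u\rangle+\frac1H\sum_{u=1}^L\langle\nabla F(y_u),\lambda(u+B)-\lambda(u+A)\rangle.$$

The second part is $O(L/H)$. For the first, note that

$$\|y_{u+1}-y_u\|_1\le\sum_t|\omega(t-1)-\omega(t)|=2\omega(A)=O(1/A).$$

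By Taylor's theorem and summation by parts, the first part equals

$$\sum_{u=1}^Lu\big(F(y_{u+1})-F(y_u)\big)+O(L^2/A^2)=-\sum_{u=1}^L\big(F(y_u)-F(\mathbf 1_b)\big)+O(L^2/A^2).$$

Combining these estimates gives

$$\frac1L\sum_{u=1}^L\big(F(y_u)-F(\mathbf 1_b)\big)=O\Big(\frac1H+\frac L{A^2}+\frac Ln\Big)=O\Big(\frac1{\log R}\Big).$$

By (6), the average of $1-(y_u)_b$ is $O(1/\log R)$. Since $G$ is Lipschitz on $\Delta_k$, equation (8) gives $C/L=c_b+O(1/\log R)$. This holds for every PNE at every level $b\le k$ of the same game. Letting $R\to\infty$ shows that $c$ is a cost curve. ∎

## B Representing ranked networks as DncDa

We prove Lemma 5, adapting the default-edge gadget of [16]. Let the ranked network have $V\ge2$ vertices. Replace each edge of rank $i$ by a chain of $V^i$ unit-length edges, possibly followed by default edges. Add a vertex $t^*$ joined to $t$ by a chain of default edges. Give every vertex other than $s$ and $t$ that still lacks a default edge one leading to $t^*$. The result is a DncDa graph.

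Set $b_j=V^{j+1}-1$. The $s$–$t$ paths that avoid $t^*$ correspond to the paths of the ranked network, each of which has at most $V-1$ edges. Such a path has length at most $b_j$ exactly when all its edges have rank at most $j$.

For part 1, put the original delay on one edge of each chain and zero delay on the others. On the chain leaving $t^*$, put a constant larger than the delay of any original path at full load. All remaining edges have zero delay. No equilibrium visits $t^*$, so the equilibria at level $b_j$ correspond to those of the ranked network at level $j$.

For part 2, give every edge the delay $d$, and let $Z$ be a large integer. Extend the chain for an edge of delay $wd$ with default edges until it has $\lceil Zw\rceil$ edges. Give the chain leaving $t^*$ exactly $Z^2$ edges. After division by $Z$, the chain delays converge to the original delays, while any path through $t^*$ costs at least $Zd(1)$. For large $Z$, no PNE visits $t^*$. By Lemma 1, every PNE at level $b_j$ then corresponds to a PNE of the ranked network at level $j$. Its cost divided by $Z$ converges to the original cost. ∎
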